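# Language Models are Injective under $d-2$ Tuned Hyperparameters, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolaou et al. (2026) proved that a Transformer language model almost surely gives distinct prompts distinct last-token states, both at initialization and after gradient descent with step sizes fixed in advance. We determine how much freedom to tune the model after initialization this guarantee tolerates. First, for models of width $d$ with at least two blocks, we prove that the weights admitting a collision have codimension exactly $d-1$, at every context length $K\ge2$. The previous bound was $1$. Second, we deduce that injectivity holds simultaneously for all regular values of any $d-2$ hyperparameters, and along gradient flow at all times. Third, we show that this is optimal. With $d-1$ tuned step sizes, gradient descent can merge two tokens exactly. With $d$ of them and unbounded context, the schedules that produce an exact collision are almost surely dense.

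## 1 Introduction

The injectivity theorem of Nikolaou et al. (2026) fixes the data and the step sizes, and then draws the initialization. In practice the order is often reversed. Learning rates, stopping times and merging coefficients are chosen after the initial weights exist. A measure-zero statement does not cover such choices, because a single real parameter can carry a model across a hypersurface.

How many such parameters does it take to reach a collision? We show that the answer is $d-1$, where $d$ is the width of the model.

**Our approach.** We compute the dimension of the collision set. Counting equations is unreliable here: with one block and $H$ heads, $2H+2$ conditions can force all $d$ coordinates of two states to agree. To exclude such coincidences in deeper models, we study the singular points of exponential sums using the Ax–Schanuel theorem. To construct collisions, we find a stable one in the limit of long prompts and transfer it to finite prompts by Brouwer's theorem.

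**Main result.** With two or more blocks, the collision set has codimension exactly $d-1$. Suppose that the last $k$ step sizes of training may depend on the initialization, and that the context is unbounded. Call a schedule *regular* if no step size is the reciprocal of an eigenvalue of the current Hessian. Under a rank condition on the $k$ batches and with at least $2d+1$ tokens, the following hold with probability one.

| Tuned steps | Outcome |
|---|---|
| $k\le d-2$ | No regular schedule produces a collision, even after normalization. |
| $k=d-1$ | A dense set of regular schedules gives two prompts the same normalized last-token state. |
| $k=d$ | A dense set of regular schedules gives two prompts the same last-token state. |

**Significance.** The first row extends almost-sure injectivity to continuous families of models. The other rows show that the quantifiers in the training theorem cannot be exchanged. Every schedule is safe for almost every initialization, yet almost every initialization has unsafe schedules arbitrarily close to any given one.

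## 2 Collisions have codimension $d-1$

**Summary.** Making two token embeddings indistinguishable to LayerNorm takes $d-1$ conditions. We show that no collision takes fewer, however long the prompts are.

**Approach.** We use the causal pre-LayerNorm architecture of Nikolaou et al., recalled in Appendix A. It has vocabulary $\mathcal V$, context length $K\ge2$, $L$ blocks, parameters $\theta\in\mathbb R^p$ and last-token state $r(s;\theta)\in\mathbb R^d$. Throughout, we assume:

- $d\ge4$ and $|\mathcal V|\ge2$;
- each block has $H\ge2$ heads of dimension $d_\eta=d/H$;
- each MLP has one hidden layer of width at least $d$;
- the activation is real-analytic and not a polynomial, as are GELU, SiLU and tanh.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^d$. Distinct prompts *collide* if $r(s)=r(s')$. They *collide weakly* if $\Pi r(s)=\Pi r(s')$. A weak collision means that the normalized states agree, so the next-token distributions agree too. Let $Z_K\subseteq\bar Z_K$ be the sets of parameters with a collision, respectively a weak collision, among prompts of length at most $K$.

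**Theorem 2.1 (Exact codimension).** *If $L\ge2$, both $Z_K$ and $\bar Z_K$ have codimension exactly $d-1$.*

*Sketch of proof (full proof in Appendix B).* The residual connections reduce the problem to prompts on which every head has the same output at the last position. A head of the first block then imposes one condition. Suppose a head of the second block cancels on a set of queries of codimension $k$. Ax–Schanuel forces an affine dependence among at most $k+2$ of its inputs. This imposes at least $d-k-2$ conditions on the preceding MLP and LayerNorm. The total is $1+(d-k-2)+k=d-1$ for every $k$. ∎

**Corollary 2.2 (Injectivity under tuning).** *Let $L\ge2$ and $k\le d-2$. Let $\zeta\in\mathbb R^n$ have a density, and let $\Phi(\zeta,\lambda)\in\mathbb R^p$ be $C^1$ on an open subset of $\mathbb R^n\times\mathbb R^k$. Call $\lambda$ regular if $D_\zeta\Phi(\zeta,\lambda)$ is onto. Almost surely, $\Phi(\zeta,\lambda)\notin\bar Z_K$ for every regular $\lambda$.*

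*Proof.* The set $\bar Z_K$ is a countable union of submanifolds of codimension at least $d-1$ (Appendix A.2). On the open set of regular pairs, $\Phi$ is a submersion. The preimage of $\bar Z_K$ there is thus a countable union of submanifolds of dimension at most $n+k-(d-1)<n$. Its projection to $\mathbb R^n$ is null. ∎

The corollary covers gradient flow at all times, since flow maps have invertible derivatives. It covers all weighted averages of up to $d-1$ independent models whose laws have densities. For gradient descent, $D_\zeta\Phi$ is a product of matrices $I-\eta_t\nabla^2\mathcal L_t(\theta_t)$, so regularity has the meaning given in §1. In particular, it holds whenever $\eta_t\|\nabla^2\mathcal L_t(\theta_t)\|<1$ at every step.

The codimension also gives the failure rate for weights that have no density.

**Corollary 2.3 (Quantized weights).** *Let $L\ge2$, and draw $\theta$ uniformly from $[-1,1]^p\cap n^{-1}\mathbb Z^p$. The probability of a collision is $\Theta(n^{-(d-1)})$, with constants depending on the architecture and $K$.*

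*Proof.* By (D1) of Appendix A.2, $Z_K$ contains $O(n^{p-d+1})$ of these grid points. Conversely, two given token embeddings differ by a multiple of $\mathbf 1$ with probability at least $(n+1)^{d+1}/(2n+1)^{2d}$. This produces a collision (Appendix B.3). ∎

**Failure cases.** The second block is necessary.

**Proposition 2.4 (One block).** *If $L=1$ and $K\ge3$, the codimension of $Z_K$ is at least $\min(H,d-1)$ and at most $2H+2$.*

The proof is in Appendix B.4. At the width and head count of GPT-2 Small, the codimension is at most $26$ with one block and exactly $767$ with two or more.

## 3 Exact collisions via the learning rate

**Threat model.** The data are fixed, and all parameters are trained by gradient descent on the cross-entropy loss. An adversary sees the initialization $\theta_0$ and chooses only the step sizes $\eta\in(0,1)^k$. Write $\Phi(\theta_0,\eta)$ for the resulting parameters. This map is analytic on $\mathbb R^p\times\mathbb R^k$.

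We first show that $d-2$ cannot be replaced by $d-1$ in Corollary 2.2, even for $K=2$.

**Theorem 3.1 (Merging two tokens).** *Let $|\mathcal V|\ge d$, and let $\theta_0$ have an everywhere positive density. Fix tokens $u\ne v$. Take $d-1$ steps on the prompt $\langle u\rangle$ with distinct labels $y_1,\dots,y_{d-1}$. With positive probability, some regular schedule makes the embeddings satisfy $E_u-E_v\in\mathbb R\mathbf 1$. Replacing $u$ by $v$ in a prompt then leaves the whole KV cache unchanged, and $\langle u,u\rangle$ collides with $\langle v,u\rangle$.*

*Proof.* Let $g(\theta)=\Pi(E_u-E_v)$. Let $\theta^\circ$ be zero except for the final LayerNorm gain, set to $\mathbf 1$, and the unembedding $U$. Choose $U$ with $\sum_yU_y=0$ and with $U_{y_1},\dots,U_{y_{d-1}}$ a basis of $\mathbf 1^\perp$. Then
$$\partial_{\eta_j}\,g(\Phi(\theta^\circ,\eta))\big|_{\eta=0}=\varepsilon^{-1/2}U_{y_j},$$
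where $\varepsilon$ is the LayerNorm constant. Hence $D_\eta(g\circ\Phi)$ and $D_\theta\Phi$ are invertible near $(\theta^\circ,0)$.

For a small $\eta^\circ$ with positive entries, there is a $\theta^1$ near $\theta^\circ$ with $\Phi(\theta^1,\eta^\circ)=\theta^\circ$. By the implicit function theorem, every $\theta_0$ near $\theta^1$ has a regular $\eta$ near $\eta^\circ$ with $g(\Phi(\theta_0,\eta))=0$. The remaining claims hold because LayerNorm ignores multiples of $\mathbf 1$. ∎

For long prompts the probability becomes one, and the data can be almost arbitrary. Let training prompts have length at most $K_0$, and let $\theta$ include the first $K_0$ positional embeddings. Draw the later ones independently from a common density $\rho$; training never changes them. A countable union over $K$ extends both the theorem of Nikolaou et al. and Corollary 2.2 to this unbounded context.

The *histogram* of a batch records, for each token, the fraction of its prompts that end in that token.

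**Theorem 3.2 (Unsafe schedules are dense).** *Let $L\ge1$, $|\mathcal V|\ge2d+1$ and $k\in\{d-1,d\}$. Fix $k$ batches with linearly independent histograms and arbitrary labels, and let $\theta_0$ have any density. Almost surely, for any two prefixes $\pi,\pi'$, there is a dense set of $\eta\in(0,1)^k$ with the following property. At $\Phi(\theta_0,\eta)$, two distinct prompts beginning with $\pi$ and $\pi'$ collide weakly if $k=d-1$, and collide if $k=d$.*

*Sketch of proof (full proof in Appendix C).* The state of a long random prompt approaches an analytic function of its token frequencies. We find a change of frequencies that has no first-order effect on this state, but whose effect responds to $\eta$ with full rank. One witness shows that such a change exists almost everywhere. The resulting zero is stable under uniform approximation, so it persists for finite prompts. ∎

Single samples with distinct last tokens satisfy the histogram condition. The $k$ steps may follow any training with step sizes fixed in $(0,1)$, since that preserves densities (Nikolaou et al., Appendix C).

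The function $\eta\mapsto\det D_\theta\Phi(\theta_0,\eta)$ is analytic and equals $1$ at zero. Regular schedules are therefore open and dense, which gives the table in §1. If we drop regularity altogether, the schedules with a weak collision are still nowhere dense for $k\le d-2$ and $L\ge2$, and dense for $k=d-1$.

## 4 Related work

**Injectivity of Transformers.** Madden et al. (2024) proved generic injectivity of an attention layer by analyticity. Sutter et al. (2025) treated the hidden-state matrix at initialization. Nikolaou et al. (2026) treated last-token states and training, and noted that equal token embeddings cause collisions. Hu et al. (2026) extended their theorem to output distributions.

Closest to Theorem 2.1 is von Strauss (2025), who studies the collision set as an analytic discriminant of codimension at least one. Vigasio and Li (2027) prove injectivity of diffusion language models against a continuum of input noises, and after training for almost every learning rate. Like them, we place a witness at step size zero. Barbero et al. (2024) exhibit long prompts whose states become arbitrarily close. The collisions in §3 are exact.

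**Tuning and manipulating training.** Engstrom et al. (2025) optimize learning-rate schedules by differentiating through a training run. Shumailov et al. (2021) attack training by reordering clean data. Reordering offers only countably many choices, so it cannot defeat almost-sure injectivity.

**Tools.** Deriving genericity from dimension counts is classical; see Sauer et al. (1991) and, for neural networks, Amir et al. (2023). Lemma B.2 combines Ax (1971) with a valuation argument in the style of Bieri and Groves (1984). Attention as a map on measures appears in Sander et al. (2022) and Castin et al. (2024).

## 5 Discussion and conclusions

The width of a Transformer sets how much tuning its injectivity can withstand. Unsafe schedules still have measure zero, so our results are consistent with those of Nikolaou et al. They show that random initialization and clean data do not certify injectivity when the trainer controls the schedule.

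All statements concern exact arithmetic and learned absolute positions. We give no bound on the length of the prompts in Theorem 3.2. We also leave open whether a non-regular schedule can reach a collision with fewer than $d-1$ tuned steps.

## A Preliminaries

### A.1 The model

For a fixed $\varepsilon>0$, put
$$\tau(x)=\sqrt{\|\Pi x\|^2/d+\varepsilon},\qquad N(x)=\frac{\Pi x}{\tau(x)},\qquad \mathrm{LN}(x)=\gamma\odot N(x)+\beta .$$
Each LayerNorm has its own $\gamma,\beta$. Since $\|N(x)\|$ increases strictly with $\|\Pi x\|$, we have $N(x)=N(x')$ exactly when $\Pi x=\Pi x'$.

The state $z_i$ at position $i$ starts as $E_{s_i}+P_i$. Each block applies two sublayers.

*Attention.* Call $w_i=\mathrm{LN}(z_i)$ the *keys*. At position $t$, a head with matrices $W_Q,W_K,W_V\in\mathbb R^{d\times d_\eta}$ outputs $W_V^\top\mu(q)$, where
$$q=\frac{W_KW_Q^\top w_t}{\sqrt{d_\eta}},\qquad S(q)=\sum_{i\le t}e^{\langle q,w_i\rangle},\qquad \mu(q)=\nabla\log S(q).$$
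The sublayer adds $W_O$ times the concatenated head outputs.

*MLP.* The sublayer adds $W_2\,\sigma(W_1\mathrm{LN}(z_t)+b_1)+b_2$.

The final state at the last position is $r(s;\theta)$, and the prediction is $\mathrm{softmax}(U\,\mathrm{LN}(r))$. Every state has the form
$$z=E_{s_i}+P_i+\sum_jO_ja_j.\tag{1}$$
Here $j$ runs over the sublayers applied so far, $O_j$ is $W_O$ or $(W_2,b_2)$, and the *features* $a_j$ depend only on parameters used before $O_j$.

### A.2 Dimension

In Appendix B we restrict the parameters to an arbitrary bounded box. All sets considered there are then definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use three facts (van den Dries and Miller, 1994; van den Dries, 1998, Chapters 3–4).

- **(D1)** A definable set is a finite union of cells. A cell of dimension $n$ is a connected analytic submanifold that projects injectively to some $n$ coordinates. The dimension of the set is the largest dimension of a cell.
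- **(D2)** Fiber dimension is a definable function. If the projection of a set has codimension at least $a$ and every fiber has codimension at least $b$, the set has codimension at least $a+b$.
- **(D3)** The union of a definable $n$-parameter family of sets of codimension at least $a$ has codimension at least $a-n$.

The zero set of a nonzero analytic function on a box is null and has codimension at least one.

### A.3 Two independence results

**Theorem A.1 (Ax, 1971, Theorem 3).** *Let $\ell_1,\dots,\ell_n$ be germs of real-analytic functions at a point of a manifold, linearly independent over $\mathbb Q$ modulo constants. Then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\ell_1,\dots,\ell_n,e^{\ell_1},\dots,e^{\ell_n})\ge n+\operatorname{rank}(\partial_i\ell_j),$$
*where the rank is the generic rank of the Jacobian.*

**Lemma A.2.** *For distinct $u_1,\dots,u_n\in\mathbb R^d$, the functions $(w,b)\mapsto\sigma(\langle w,u_j\rangle+b)$ are linearly independent.*

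*Proof.* Choose $w$ so that the $\langle w,u_j\rangle$ are distinct. As $\sigma$ is analytic and not a polynomial, some $b$ has $\sigma^{(i)}(b)\ne0$ for all $0\le i<n$. The derivatives of orders $0,\dots,n-1$ of $\sum_jc_j\sigma(t\langle w,u_j\rangle+b)=0$ at $t=0$ give a Vandermonde system for $c$. ∎

## B The codimension of the collision set

### B.1 The residual stream

**Lemma B.1.** *Let $z,z'$ be states at the same depth, at positions $i,i'$ holding tokens $u,u'$ in two fixed prompts. Each of the following events has codimension at least $d-1$.*

1. *$\Pi z=\Pi z'$, provided $(u,i)\ne(u',i')$.*
2. *$\Pi z=\Pi z'$ and $a_j\ne a_j'$ for some $j$.*
3. *$\mathrm{LN}(z)=\mathrm{LN}(z')$ and $\Pi z\ne\Pi z'$, for the LayerNorm applied at this depth.*

*Proof.* Fix $c\in\mathbb R$. By (1),
$$v_c:=\Pi(z-cz')=\Pi(E_u+P_i-cE_{u'}-cP_{i'})+\sum_j\Pi O_j(a_j-ca_j').$$
Partition the parameters by the last $j$ with $a_j\ne ca'_j$. On that piece, $v_c$ equals the sum truncated at $j$. With all other parameters fixed, this truncated sum is an affine function of $O_j$ onto $\mathbf 1^\perp$.

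If there is no such $j$, then $v_c$ equals the first term. That term is a linear function of $(E,P)$ onto $\mathbf 1^\perp$, unless $c=1$ and $(u,i)=(u',i')$, in which case it is zero. Taking $c=1$ proves parts 1 and 2.

In part 3, the value $c=\tau(z)/\tau(z')$ gives $\gamma\odot v_c=0$ and $v_c\ne0$. For some nonempty set $I$ of coordinates, $\gamma$ therefore vanishes on $I$ and $v_c$ vanishes off $I$. These are $d$ independent linear conditions on $\mathbb R^d\times\mathbf 1^\perp$. The states do not depend on this $\gamma$. So the event has codimension at least $d$ for each fixed $c$, and (D3) finishes the proof. ∎

### B.2 Singular points of exponential sums

The next bound does not depend on the number of terms. This makes Theorem 2.1 uniform in the context length.

**Lemma B.2.** *Let $G(q)=\sum_ic_ie^{\langle q,w_i\rangle}$ be a nonempty finite sum, with distinct $w_i\in\mathbb R^d$ and nonzero real $c_i$. Suppose that $G$ and $\nabla G$ vanish on a nonempty analytic submanifold $Y\subseteq\mathbb R^d$ of codimension $k$. Then some set of at most $k+2$ of the $w_i$ is affinely dependent.*

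*Proof.* We work with germs at a point of $Y$, and write $\ell_w=\langle\cdot,w\rangle|_Y$. Let $\Gamma$ be the group generated by the $w_i$, and let $\Gamma_0=\{w\in\Gamma:\ell_w\text{ is constant}\}$. Let $D$ and $D_0$ be the dimensions of their real spans. The quotient $\Gamma/\Gamma_0$ is finitely generated and torsion-free, so we can choose $g_1,\dots,g_n\in\Gamma$ whose classes form a basis of it.

**1) A transcendence bound.** The $\ell_{g_j}$ are $\mathbb Q$-linearly independent modulo constants. Their Jacobian has rank at least $D-k$. They generate a field of transcendence degree at most $D-D_0$. By Theorem A.1, the field $F=\mathbb R(e^{\ell_{g_1}},\dots,e^{\ell_{g_n}})$ has transcendence degree
$$n'\ge n+(D-k)-(D-D_0)=n-k+D_0 .$$

**2) A valuation.** Choose $n'$ of these exponentials as a transcendence basis, and assign them $\mathbb Q$-linearly independent real values. This defines a real-valued valuation, trivial on $\mathbb R$, on the field they generate. Extend it to the finite extension $F$.

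The map $\nu(w)=\operatorname{val}(e^{\ell_w})$ is a homomorphism $\Gamma\to\mathbb R$. It vanishes on $\Gamma_0$, and its image has rank at least $n'$. The real span of $\ker\nu$ therefore has dimension at most $D_0+n-n'\le k$.

**3) The lowest terms.** The $w_i$ that minimize $\nu$ lie in an affine subspace of dimension at most $k$. Suppose they are affinely independent. Choose an affine function $A$ equal to $1$ at one of them and $0$ at the others. Since $G$ and $\nabla G$ vanish on $Y$,
$$\sum_ic_iA(w_i)e^{\ell_{w_i}}=0\quad\text{in }F.$$
This sum has exactly one term of least valuation, a contradiction. So the minimizers are affinely dependent, and a minimal dependent subset has at most $k+2$ elements. ∎

### B.3 Proof of Theorem 2.1

If $E_u-E_v\in\mathbb R\mathbf 1$, every LayerNorm has the same outputs on $\langle u,u\rangle$ and $\langle v,u\rangle$. These prompts collide, so $Z_K$ contains a subspace of codimension $d-1$. It remains to show that the weak collisions of a fixed pair $s\ne s'$ have codimension at least $d-1$.

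**1) Reductions.** By parts 1 and 2 of Lemma B.1, we may assume that the prompts have the same length $t$, the same last token, and the same features at position $t$. Each head then has the same $q$ and the same output on both prompts at that position. After discarding further sets of codimension at least $d-1$, we may also assume the following.

- **(G1)** In blocks 1 and 2, the last key $w_t$ is nonzero. Its vanishing imposes $d$ conditions on $\beta$.
- **(G2)** In blocks 1 and 2, the prompts have different multisets of keys. Otherwise, choose $i$ with $s_i\ne s_i'$. The key of $s$ at $i$ equals the key of $s'$ at some $i'$, and $(s_i,i)\ne(s'_{i'},i')$. Parts 1 and 3 of the lemma apply.
- **(G3)** If two of the $2t$ states entering the first MLP have the same LayerNorm output, they have the same image under $\Pi$. This follows from part 3.

By (G2), $S-cS'$ is not identically zero for any constant $c$. Indeed, evaluation at $q=0$ would give $c=1$, and distinct exponentials are linearly independent.

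**2) The first attention layer imposes one condition.** Fix the keys of block 1. Since $S/S'$ is not constant, $\mu(q)\ne\mu'(q)$ for some $q$. By (G1), every $q$ is attained by some $W_Q,W_K$. So $W_V^\top(\mu(q)-\mu'(q))$ is a nonzero analytic function of a head's own parameters. Its vanishing has codimension at least one.

**3) The second attention layer.** Fix the keys of block 2. Each head falls into one of three cases:

- (a) $W_Q^\top w_t=0$;
- (b) $\mu(q)\ne\mu'(q)$ and $W_V^\top(\mu(q)-\mu'(q))=0$;
- (c) $W_Q^\top w_t\ne0$ and $\mu(q)=\mu'(q)$.

Cases (a) and (b) have codimension at least $d_\eta$ in that head's parameters. If they account for all heads, the total is at least $Hd_\eta=d$, and we are done.

So suppose that some head is in case (c). The set $Y=\{q:\mu(q)=\mu'(q)\}$ is then nonempty and depends only on the keys. Partition the parameters by its codimension $k$. The map $W_K\mapsto q$ is linear and onto, so case (c) imposes $k$ conditions on $W_K$.

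On a top-dimensional cell of $Y$, the gradient of $\log(S/S')$ vanishes, so $S/S'$ equals a constant $c$ there. The nonzero exponential sum $G=S-cS'$ vanishes on that cell, and so does $\nabla G=S\mu-cS'\mu'$. By Lemma B.2, some $n\le k+2$ distinct keys of block 2 are affinely dependent.

**4) The cost of that dependence.** There are finitely many choices of these $n$ keys; fix one. Also fix all parameters up to and including the LayerNorm of the first MLP. The keys are $\mathrm{LN}(z_j)$, where
$$z_j=y_j+W_2\,\sigma(W_1u_j+b_1)+b_2 .$$
Here $y_j$ is the state entering the MLP and $u_j$ is its LayerNorm output. Both are now fixed. The $u_j$ are distinct, since by (G3) equal $u_j$ would give equal keys.

Divide the coefficients of the affine dependence by the $\tau(z_j)$ and rescale. This gives a unit vector $c\in\mathbb R^n$ with
$$\gamma\odot v=0,\qquad v=\Pi\sum_jc_jz_j,$$
where $\gamma$ is the gain before the second attention layer. Fix $c$, and put $A=\sum_jc_j\sigma(W_1u_j+b_1)$.

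By Lemma A.2, each coordinate of $A$ is a nonzero analytic function of its own row of $(W_1,b_1)$. So $A=0$ has codimension at least $d$.

If $A\ne0$, then $v$ is an affine function of $W_2$ onto $\mathbf 1^\perp$. The set $\{\gamma\odot v=0\}$ has codimension $d-1$ in $\mathbb R^d\times\mathbf 1^\perp$: the part with $v=0$ has codimension $d-1$, and the rest has codimension at least $d$.

Now let $c$ vary over the unit sphere. By (D3), the dependence has codimension at least $(d-1)-(n-1)\ge d-k-2$ in $(W_1,b_1,W_2,b_2,\gamma)$.

**5) Conclusion.** Steps 2, 4 and 3 constrain successive, disjoint groups of parameters, each for all admissible values of the earlier ones. By (D2), the codimension is at least $1+(d-k-2)+k=d-1$. ∎

### B.4 Proof of Proposition 2.4

For the lower bound, apply Step 1 to the single block and Step 2 to each of its $H$ heads.

For the upper bound, take $s=\langle u,v,u\rangle$ and $s'=\langle v,u,u\rangle$. Assume $e=\Pi(E_u-E_v)\ne0$, and write $w_{u,i}=\mathrm{LN}(E_u+P_i)$. First impose
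$$\langle e,\,E_u+E_v+2P_i\rangle=0\qquad(i=1,2).$$
Then $\tau(E_u+P_i)=\tau(E_v+P_i)=:\tau_i$. Next, for each head at the last position, impose
$$\langle q,\gamma\odot e\rangle=0,\qquad\langle q,w_{u,1}-w_{u,2}\rangle=\log(\tau_1/\tau_2).$$
These are two independent affine equations in $W_K$ whenever $W_Q^\top w_{u,3}\ne0$ and the two vectors paired with $q$ are independent. That holds on a nonempty relatively open set. For example, take $\gamma=\mathbf 1$ and $E_u+P_i=e/2+p_i$, with distinct $p_1,p_2\perp e,\mathbf 1$ of equal norm. We obtain a submanifold of codimension $2H+2$.

On this submanifold, the unnormalized attention weight at position $i\le2$ is $C\tau_i$ for either token, with $C$ depending on the head. The two prompts therefore have equal denominators. In both, the first two positions contribute
$$C\,\gamma\odot\Pi(E_u+E_v+P_1+P_2)+C(\tau_1+\tau_2)\beta$$
to the numerator. All heads agree, so $r(s)=r(s')$. ∎

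## C Density of unsafe schedules

Let $n_j(v)$ be the histogram of batch $j$. Choose tokens $v_1,\dots,v_k$ with $\det(n_j(v_l))\ne0$, and further distinct tokens $a,u_1,\dots,u_d$. Fix a point $P_*$ in the support of $\rho$. Put $\Lambda=\Pi$ if $k=d-1$ and $\Lambda=I$ if $k=d$, so that $\Lambda$ has rank $k$.

We work on the almost-sure event that the empirical measures of the later positional embeddings converge weakly to $\rho$.

### C.1 The limit of long prompts

For a distribution $\alpha$ on $\mathcal V$, let $X=E_v+P$ with $v\sim\alpha$ and $P\sim\rho$ independent. Set $F_0(x)=x$, and obtain $F_{j+1}$ by applying the next sublayer to $F_j(x)$. In an attention sublayer, replace $\mu$ by
$$\mu_\alpha(q)=\frac{\mathbb E[e^{\langle q,w\rangle}w]}{\mathbb E[e^{\langle q,w\rangle}]},\qquad w=\mathrm{LN}(F_j(X)).$$
Define $R(\alpha,\theta)=F_{2L}(E_a+P_*)$.

**Lemma C.1.** *The map $R$ is analytic in $(\alpha,\theta)$, including near the boundary of the simplex. There are lengths $t_n\to\infty$ with the following property. For each $\alpha$ and each prefix, there are prompts $s^{(n)}$ of length $t_n$, with token frequencies tending to $\alpha$ and with that prefix for large $n$, such that*
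$$r(s^{(n)};\theta)\to R(\alpha,\theta)$$
*uniformly on compact sets of $\theta$.*

*Proof.* **1) Analyticity.** Add a complex vector of norm at most $\sqrt{d\varepsilon}/4$ to a real $x$. This changes $\sum_i(\Pi x)_i^2+d\varepsilon$ by less than half its value. So $N$ is bounded and holomorphic on a complex tube around $\mathbb R^d$.

Inductively, $F_j(x)-x$ is bounded and holomorphic for $x$ in a tube and $(\alpha,\theta)$ near any given real point. Indeed, Cauchy's estimate makes a bounded holomorphic function Lipschitz on a smaller tube. After shrinking, all imaginary parts are small, the denominators stay away from zero, and the arguments of $\sigma$ stay near a compact real interval. Expectations of bounded holomorphic functions are holomorphic. It also follows that $F_j$ is Lipschitz in $(x,\theta)$ for all real $x$ and bounded $\theta$.

**2) The prompts.** Choose positions $t_n$ of density zero with $P_{t_n}\to P_*$. Draw an infinite token sequence independently from $\alpha$. By the strong law for bounded independent variables, the empirical measures of $(s_i,P_i)$ converge weakly to $\alpha\otimes\rho$ almost surely. Fix such a sequence. Overwrite each $s_{t_n}$ by $a$, and then overwrite the beginning by the prefix. The limit is unchanged. Let $s^{(n)}$ consist of the first $t_n$ tokens.

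**3) Convergence.** We claim that the state at position $t$ after $j$ sublayers is $F_j(E_{s_t}+P_t)+o(1)$ as $t\to\infty$, uniformly for bounded $\theta$. MLP sublayers preserve this because they are Lipschitz.

In an attention sublayer, divide the numerator and denominator by $t$. Keys and queries are bounded. By Cesàro averaging, replacing the keys by their approximations costs $o(1)$. The resulting integrands are bounded and continuous in $(s_i,P_i)$, and equicontinuous in $(q,\theta)$. Their averages therefore converge uniformly to their expectations. The denominators are bounded below, which proves the claim. Taking $t=t_n$ finishes the proof. ∎

### C.2 Witness construction

Let $J(\alpha,\theta)=D_\alpha R$, acting on vectors in $\mathbb R^{\mathcal V}$ with sum zero. Write $\delta_v$ for the standard basis vectors. Let $B$ have columns $\delta_{u_i}-\delta_a$, and put
$$\xi_0=\sum_l(\delta_{v_l}-\delta_a),\qquad A=JB,\qquad \xi=\det(A)\,\xi_0-B\operatorname{adj}(A)J\xi_0 .$$
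Then $\xi$ is analytic in $(\alpha,\theta)$, and $J\xi=0$. Define the analytic $d\times k$ matrix
$$M(\alpha,\theta,\eta)=D_{\eta'}\Big[J\big(\alpha,\Phi(\theta,\eta')\big)\,\xi\big(\alpha,\Phi(\theta,\eta)\big)\Big]_{\eta'=\eta}.$$

**Lemma C.2.** *For some $\theta$, the matrix $\Lambda M(\delta_a,\theta,0)$ has rank $k$.*

*Proof.* At $\eta=0$, column $j$ of $M$ is the derivative of $J\xi$ in the direction $-\nabla\mathcal L_j$, with $\xi$ held fixed.

**1) Parameters.** Fix a unit vector $g\in\mathbf 1^\perp$ and a token $y_0$. Let $\mathbb S$ be the sphere of radius $\sqrt d$ in $\mathbf 1^\perp$. Set every parameter to zero, except as follows.

- The first attention sublayer has $\gamma=\beta=\mathbf 1$ and $W_O=\kappa I$. Its value matrices concatenate to the identity.
- Its first head has $W_Q=\mathbf 1e_1^\top/d$ and $W_K=\sqrt{d_\eta}\,ge_1^\top$. This head always has $q=g$, and the others have $q=0$.
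- The final gain is $\mathbf 1$, and $U=\delta_{y_0}g^\top$.
- The embeddings are $E_a=\varrho\omega_0$, $E_{u_i}=\varrho\omega_i$ and $E_{v_l}=x_l$. The points $\omega_i\in\mathbb S$ and $x_l\in\mathbf 1^\perp$ are chosen below.

We will let $\kappa\to0$ and then $\varrho\to\infty$.

At this point $R=E_a+P_*+\kappa y(\alpha)$, where $y$ concatenates the head outputs. At $\alpha=\delta_a$, the quotient rule gives $D_\alpha y\,\xi=\sum_v\xi_v\varphi(E_v)$. On the coordinates of head $h$, the function $\varphi(x)$ agrees with
$$\frac{\mathbb E\big[e^{\langle q_h,N(x+P)\rangle}\,(N(x+P)-\bar N_h)\big]}{\mathbb E\big[e^{\langle q_h,N(E_a+P)\rangle}\big]},$$
where $\bar N_h$ is that head's weighted mean of $N(E_a+P)$. In particular, $\varphi(E_a)=0$.

Let $\chi(\omega)$ be the vector $\omega-\omega_0$ with its first $d_\eta$ coordinates multiplied by $e^{\langle g,\omega-\omega_0\rangle}$. As $\varrho\to\infty$, the function $\varphi$ converges uniformly, together with its derivative, to
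$$\varphi_\infty(x)=\mathbb E\,\chi(N(x+P)).$$
Moreover, $\varphi(E_{u_i})\to\chi(\omega_i)$.

**2) The vectors $\chi(\omega)$, $\omega\in\mathbb S$, span $\mathbb R^d$.** Suppose $\lambda$ is orthogonal to all of them. Write $\lambda=\lambda'+\lambda''$, with $\lambda'$ supported on the first $d_\eta$ coordinates and $\lambda''$ on the rest. Then
$$e^{\langle g,\omega-\omega_0\rangle}\langle\lambda',\omega-\omega_0\rangle+\langle\lambda'',\omega-\omega_0\rangle=0\quad\text{on }\mathbb S.$$
Restrict this to a great circle through $\sqrt d\,g$. Since $e^{\sqrt d\cos t}$ is not a ratio of trigonometric polynomials, both affine factors vanish on the circle. Such circles cover $\mathbb S$, so $\lambda',\lambda''\in\mathbb R\mathbf 1$. Each has a zero coordinate because $H\ge2$, so $\lambda=0$.

Choose $\omega_1,\dots,\omega_d$ so that the $\chi(\omega_i)$ form a basis. For large $\varrho$ and $\kappa\ne0$, the matrix $A=\kappa[\varphi(E_{u_i})]_i$ is invertible. The vector $\hat\xi=\xi/\det A$ is independent of $\kappa$ and stays bounded as $\varrho\to\infty$. It is supported on the chosen tokens, and it satisfies $\hat\xi_{v_l}=1$ and $D_\alpha y\,\hat\xi=0$.

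**3) The vectors $\psi(x)=D\varphi_\infty(x)\,DN(x)\,g$, $x\in\mathbf 1^\perp$, span $\mathbb R^d$.** Suppose $\langle\lambda,\psi\rangle\equiv0$. Then $\langle\lambda,\varphi_\infty\rangle$ is constant along the flow
$$\dot x=g-\frac{x\,\langle x,g\rangle}{\|x\|^2+d\varepsilon},$$
whose vector field is a positive multiple of $DN(x)g$.

Write $x=x_\parallel g+x_\perp$. We have $\dot x_\parallel\ge d\varepsilon/(x_\parallel^2+d\varepsilon)$, so $x_\parallel\to\infty$. Once $x_\parallel>0$, the norm $\|x_\perp\|$ does not increase. Hence $N(x+P)\to\sqrt d\,g$ along every trajectory, and $\langle\lambda,\varphi_\infty\rangle$ is constant on $\mathbf 1^\perp$.

Sending $x$ to infinity along rays shows that $\langle\lambda,\chi\rangle$ is constant on $\mathbb S$. It vanishes at $\omega_0$, so $\lambda=0$ by Step 2.

**4) Only the embeddings contribute at leading order.** We go through the other components of $\nabla\mathcal L_j$.

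- A change $\Delta W_O$ in the first attention sublayer contributes $\Delta W_O\,D_\alpha y\,\hat\xi=0$.
- The remaining parameters of that sublayer have gradients $O(\kappa)$, and their effect on $J$ carries another factor $\kappa$.
- Each later sublayer has zero parameters. To first order, perturbing it adds a constant to $R$, which does not change $J$.
- The unembedding layer and the trained positional embeddings do not enter $R$.

At $\kappa=0$, the state of a training prompt is the embedding of its last token. Hence
$$\nabla_{E_v}\mathcal L_j=\big(n_j(v)f(E_v)-n_j'(v)\big)\,DN(E_v)\,g+O(\kappa).$$
Here $f(x)=e^{\langle g,N(x)\rangle}/(|\mathcal V|-1+e^{\langle g,N(x)\rangle})$ is the predicted probability of $y_0$, and $n'_j(v)$ depends only on the data.

Tokens other than the chosen ones have $\alpha_v=\hat\xi_v=0$ and contribute nothing. For $a$ and the $u_i$, we have $DN(E_v)\to0$ as $\varrho\to\infty$, while the derivatives of $D_\alpha y\,\hat\xi$ in the embeddings stay bounded. Therefore
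$$\lim_{\varrho\to\infty}\lim_{\kappa\to0}\frac{M}{\kappa\det A}=-[\psi(x_1)\cdots\psi(x_k)]\,C^\top,\qquad C_{jl}=n_j(v_l)f(x_l)-n_j'(v_l).$$

**5) Choosing the $x_l$.** The determinant of $C$ is a polynomial in $f(x_1),\dots,f(x_k)$, in which their product has coefficient $\det(n_j(v_l))\ne0$. The range of $f$ contains an interval, so $\det C$ is a nonzero analytic function of the $x_l$.

By Step 3, some $k\times k$ minor of $\Lambda[\psi(x_1)\cdots\psi(x_k)]$ is also a nonzero analytic function. Choose the $x_l$ so that neither vanishes. Then take $\varrho$ large and $\kappa\ne0$ small. ∎

### C.3 Proof of Theorem 3.2

By continuity, Lemma C.2 also holds with $\delta_a$ replaced by some $\alpha$ in the interior of the simplex. Fix this $\alpha$. Some $k\times k$ minor of $\Lambda M(\alpha,\theta,\eta)$ is then a nonzero analytic function of $(\theta,\eta)$. By Fubini's theorem, for almost every $\theta_0$ it is nonzero at a dense set of points $\eta^*\in(0,1)^k$.

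Fix such $\theta_0$ and $\eta^*$, and put
$$\xi^*=\xi\big(\alpha,\Phi(\theta_0,\eta^*)\big),\qquad G(\eta)=\Lambda J\big(\alpha,\Phi(\theta_0,\eta)\big)\,\xi^*.$$
Then $\xi^*\ne0$ and $G(\eta^*)=0$. The derivative $T=DG(\eta^*)$ is an isomorphism onto the range of $\Lambda$. On any sufficiently small closed ball $\mathcal B\subset(0,1)^k$ of radius $\delta$ around $\eta^*$,
$$\|T^{-1}G(\eta)-(\eta-\eta^*)\|\le\delta/2 .$$

As $h\to0$, the maps
$$\eta\mapsto h^{-1}\Lambda\big[R(\alpha+h\xi^*,\Phi(\theta_0,\eta))-R(\alpha,\Phi(\theta_0,\eta))\big]$$
converge to $G$ uniformly on $\mathcal B$. Fix a sufficiently small $h>0$, so that in particular $\alpha+h\xi^*$ lies in the simplex. Apply Lemma C.1 to $\alpha$ with prefix $\pi$, and to $\alpha+h\xi^*$ with prefix $\pi'$. We obtain finite prompts $s,s'$ for which
$$\tilde G(\eta)=h^{-1}\Lambda\big[r(s';\Phi(\theta_0,\eta))-r(s;\Phi(\theta_0,\eta))\big]$$
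satisfies $\|T^{-1}(\tilde G-G)\|\le\delta/2$ on $\mathcal B$. We may take them long enough to be distinct, since their limiting frequencies differ.

The continuous map $\eta\mapsto\eta-T^{-1}\tilde G(\eta)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Lambda r(s)=\Lambda r(s')$. The radius $\delta$ is arbitrarily small and the points $\eta^*$ are dense, which proves the theorem. ∎
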